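# Quickest Change Detection with a Designed Menu of Replicated Experiments: Iterated-Logarithm Delay at Fixed Average Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on cost-constrained change detection takes the list of available experiments as given. This paper asks what each additional experiment buys when the list is designed and the average pre-change cost per time slot is held at $\beta$. An experiment consists of $k$ independent readings of one type of sensor, whose log-likelihood ratio has post-change mean $I>0$ and finite variance. We first give an algorithm whose Lorden delay is optimal within a constant independent of the list and its length. This holds for polynomially bounded costs, under mild conditions on the cheapest experiment. We then let $k$ readings cost $k$. Let $\gamma$ be the required mean time to false alarm and $L_m$ its $m$-fold iterated logarithm. When slots may be left idle, the best $m$ experiments give delay $2\sqrt{L_m/(\beta I)}+\min\{m,\log^*\gamma\}+O(1)$, uniformly in $m$ and $\gamma$. No $m$ experiments of any other kind improve on this by more than a constant, if they supply at most $I$ nats per unit cost. A companion formula covers the case without idling. With no limit on $m$, the optimal delay is $\log^*\gamma+O(1)$.

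## I. Introduction

Quickest change detection (QCD) concerns raising an alarm soon after the law of an observed process changes, while keeping false alarms rare. With one experiment and a mean time to false alarm of $\gamma$, the smallest worst-case delay grows like $\log\gamma$.

Lubenia and Banerjee [1] let the observer choose among $m$ experiments, and control cost by limiting how often each is performed before the change. Their $m$E-CUSUM algorithm has the delay of the most informative experiment, up to a constant that depends on the experiments and the limits. Only the best experiment appears in the leading term, so this theory does not say what a third or fourth experiment is worth. We therefore ask: *if the overall cost is fixed and the designer may choose the $m$ experiments, how does the optimal delay depend on $m$?*

As an example, consider a large array of identical sensors that can be wired for $m$ modes, each activating a fixed number of sensors. We call the list of modes a *menu*. Confirming a change in one slot takes on the order of $\log\gamma$ sensors. A fixed budget pays for such a confirmation about once in $\log\gamma$ slots. Deciding when to confirm is therefore another detection problem, with $\log\gamma$ in place of $\gamma$. This suggests that each added mode takes a logarithm of the delay. We prove that it does, and that no policy does better.

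Write $L_1=\log\gamma$ and $L_{r+1}=\log^+L_r$. Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most $1$. For identical sensors whose log-likelihood ratio has post-change mean $I$ and finite variance, we obtain the following.

- Section III gives an algorithm that is optimal within a constant, uniformly over menus with polynomially bounded costs. The cheapest experiment must cost at most $\sqrt\gamma$. If idling is forbidden, it must also cost less than the budget $\beta$ by a fixed margin.
- Section IV takes unit cost per sensor, no idling, and a cheapest experiment costing less than $\beta$. The best menu of $m$ experiments has delay $L_m/((\lceil\beta\rceil-1)I)+\min\{m,\log^*\gamma\}+O(1)$.
- Section V shows that idling changes the first term to $2\sqrt{L_m/(\beta I)}$. This lower bound holds for arbitrary experiments supplying at most $I$ nats per unit cost. We also find the delay of an array of $K$ sensors, uniformly in $K$.

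### A. Prior Work

The CUSUM algorithm and its minimax theory are due to Page [2], Lorden [3] and Moustakides [4]. Our lower bounds start from the weighting of change times used in [4].

Resting between repeated tests is the mechanism of the DE-CuSum algorithm [5]. Ren et al. move to a costlier mode when the CUSUM statistic exceeds a threshold [6], and also describe a multilevel version [7]. Our algorithm uses both ideas. The optimality results in [1], [5]–[7], and in the robust extension [8], keep the experiments fixed as $\gamma\to\infty$, so their delays are of order $\log\gamma$. Premkumar and Kumar [9] choose the number of active sensors in a fixed network, in a Bayesian setting. Cao [10] proves a lower bound in which a waiting time for costly labels adds to the time needed to collect evidence. Our term $c_1/\beta$ below has the same origin.

In continuous time with unbounded sampling rates, a whole sequential test can be run instantaneously; see Assaf and Ritov [11]. In our model each adaptive decision takes a slot, and this forces the delay to be unbounded. Tower growth across rounds of adaptivity is known in feedback coding under an average power constraint [12] and in best-arm identification with few rounds [13]. The menu in Lemma 3 follows that pattern. To our knowledge, the delay formulas, their converses, and the optimality uniformly over menus are new.

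## II. Problem Formulation

In each slot the observer performs one of $m$ experiments, with costs $0<c_1\le\dots\le c_m$. In the *data-efficient* model the observer may instead stay idle, at no cost and with no data. Each experiment has mutually absolutely continuous pre- and post-change laws. The post-change laws apply from slot $\nu$ on, and the data of a slot are independent of the past given the chosen experiment.

A policy $\Psi$ chooses the experiments and an alarm time $\tau\ge1$ causally, possibly with randomization. Let $\mathcal F_n$ record the data and decisions through slot $n$. We consider policies with $\mathsf E_\infty[\tau]<\infty$ and define

$$\mathrm{ARLFA}(\Psi)=\mathsf E_\infty[\tau],\qquad \mathrm{WADD}(\Psi)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}].$$

The pre-change observation ratio $\mathrm{POR}_i$ of [1] is the long-run fraction of slots that use experiment $i$. A lower bound requires a convention for what follows an alarm, since otherwise a policy with bounded $\tau$ would be unconstrained. We restart the policy after each false alarm. If $c^{(n)}$ is the cost paid in slot $n$, the renewal reward theorem gives

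$$\mathrm{COST}(\Psi):=\sum_i c_i\,\mathrm{POR}_i(\Psi)=\frac{\mathsf E_\infty\big[\sum_{n\le\tau}c^{(n)}\big]}{\mathsf E_\infty[\tau]}.$$

For $\gamma\ge e$ and $\beta>0$, the problem is

$$W^*=\inf\{\mathrm{WADD}(\Psi):\ \mathrm{ARLFA}(\Psi)\ge\gamma,\ \mathrm{COST}(\Psi)\le\beta\}.\tag{1}$$

Throughout, $A=\log\gamma$.

**Replicated experiments.** Unless stated otherwise, experiment $i$ returns $k_i$ independent readings, with density $f_0$ before the change and $f_1$ after it. The sizes are integers $1\le k_1<\dots<k_m$. The costs satisfy $1\le c_1<\dots<c_m$ and $c_i\le k_i^p$ for a fixed $p$, and we write $c(k_i)=c_i$. We assume that $\ell=\log(f_1/f_0)$ has mean $I>0$ and finite variance under $f_1$. The Gaussian mean shifts $0.5$, $0.75$ and $1$ used in [1] are equivalent to $4$, $9$ and $16$ readings with shift $0.25$.

**Constants.** The letter $C$ and the $O(1)$ terms depend only on $f_0,f_1,\beta,p$. When idling is forbidden we assume $c_1<\beta$, and they may also depend on a positive lower bound for $\beta-c_1$. They do not otherwise depend on the menu, on $m$, or on $\gamma$.

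Let $S_t$ be the sum of $\ell$ over $t$ readings. Put $M_t=\max_{0\le s\le t}S_s$, $T(a)=\min\{t\ge0:S_t\ge a\}$, and $q=\int\sqrt{f_0f_1}<1$. We use three standard facts:

$$\mathsf P_\infty(S_t\ge0)\le q^t,\qquad \mathsf P_1(S_t\le y)\le e^{y/2}q^t,\tag{2}$$

$$a/I\le \mathsf E_1[T(a)]\le a/I+C\qquad(a\ge0),\tag{3}$$

$$\sup_y\mathsf P_1(y\le S_t\le y+\delta)\le C(1+\delta)/\sqrt t\qquad(t\ge1,\ \delta\ge0).\tag{4}$$

These are Chernoff's bound, Wald's identity with Lorden's overshoot bound [14], and the Kolmogorov–Rogozin inequality [15].

We also use Ville's inequality, which holds for arbitrary experiments. Under $\mathsf P_\infty$, the cumulative log-likelihood ratio ever reaches $a$ with probability at most $e^{-a}$. Under $\mathsf P_1$, its infimum $-G$ satisfies $\mathsf P_1(G\ge a)\le e^{-a}$, so $\mathsf E_1[G]\le1$.

## III. QCD with a Given Menu

In this section we propose an algorithm for an arbitrary menu of replicated experiments. We compare it with an idealized procedure and then prove a matching lower bound.

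### A. The Ladder-CUSUM Algorithm

Evidence $x$ arises before the change with probability at most $e^{-x}$, so it can justify a cost of about $e^x$. Accordingly, let

$$\kappa(x)=\max\{k_i:\ i=1\text{ or }\log c_i\le x\},\qquad C_0=2+\sum_{t\ge1}t^pq^t.$$

**Algorithm 1** (Ladder-CUSUM: $\Psi_{\rm L}$). Repeat the following cycle.

1. *Rest.* If idling is allowed, stay idle for $R=\lceil(c_1+C_0)/\beta\rceil$ slots. Otherwise perform experiment 1 for $R=\lceil(c_1+C_0)/(\beta-c_1)\rceil$ slots and ignore the data. Then start a test with $D=0$ and $k=k_1$.
2. *Statistic calculation.* In each slot of the test, take $k$ readings and add their log-likelihood ratios to $D$ one at a time. Let $\hat D$ be the largest of the $k$ resulting values.
3. *Stopping and sampling control.* At the end of the slot:
   - if $\hat D-3\log k\ge A$, declare the change;
   - otherwise, if $D\le0$, abandon the test and go to step 1;
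   - otherwise, replace $k$ by $k\vee\kappa(\hat D-3\log k)$ and go to step 2.

We call a strict increase of $k$ an *upgrade*.

**Remark 1.** Two design choices give uniformity over menus. Using the maximum within a slot ensures that extra readings never hurt. The fee $3\log k$ keeps the pre-change cost of all upgrades summable. It adds little delay, because it is much smaller than the fluctuation $\sqrt k$ of one slot.

### B. The Ideal Ladder

Our benchmark has no rests, fees or abandonment. For a level $x$ and a menu size $k$, set

$$t_0=0,\qquad t_{n+1}=t_n+\big(k\vee\kappa(x+M_{t_n})\big),\qquad N(x,k)=\min\{n\ge0:x+M_{t_n}\ge A\}.$$

Define $u(x,k)=\mathsf E_1[N(x,k)]$ and $U=u(0,k_1)$. For a stopping time $T$ of the readings, put

$$u_T(x,k)=\mathbf 1\{x+M_T<A\}\;u\big(x+S_T,\ k\vee\kappa(x+M_T)\big).$$

**Lemma 1.**

1. The function $u$ is nonincreasing in $x$ and in $k$.
2. For $\delta\ge0$, we have $u(x,k)\le u(x+\delta,k)+C(1+\delta/k)$.
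3. For every integer $0\le k'\le k\vee\kappa(x)$, we have $u(x,k)\le1+\mathsf E_1[u_{k'}(x,k)]$. Equality holds if $x<A$ and $k'=k\vee\kappa(x)$.
4. If $x<A$, $\kappa(x)\le k$ and $0\le\delta\le3\log k$, then $u(x-\delta,k)\le u(x,k)+Ck^{-1/3}$.

*Proof.* The map $t\mapsto t+(k\vee\kappa(x+M_t))$ is nondecreasing in $t$, $x$ and $k$. This gives part 1.

The orbit of this map started at $T$ finishes in a conditional mean of $u_T(x,k)$ steps. Once $t_n\ge T$, the ladder stays ahead of that orbit. Taking $T=k'$ gives part 3. The time $T=T(\delta)$ is reached within $\lceil T(\delta)/k\rceil$ steps, so (3) gives part 2.

For part 4 we may assume $k\ge2$. Put $h=\lfloor k/2\rfloor$. Let $N'(x)\ge1$ be the length of the ladder that takes a first step of size $k$ and then uses $\max_{h\le s\le t}S_s$ in place of $M_t$. The two maxima agree from time $T'=\min\{t\ge h:S_t\ge M_h\}$ on. The same comparison of orbits gives

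$$N(x-\delta,k)\le N'(x-\delta),\qquad N'(x)\le N(x,k)+\lceil(T'-k)^+/k\rceil.$$

By (2), the last term has mean at most $\sum_{j\ge1}\sum_{s\le h}q^{jk-s}\le Cq^{k/2}$.

We have $\mathsf E_1[N'(x)]=\mathsf E_1[\psi(x+S_h)]$, where $\psi(y)=1+\mathsf E_1[u_{k-h}(y,k)]$. The function $\psi$ is nonincreasing, and comparison of orbits gives $u(y,k)\le\psi(y)\le1+u(y,k)$. By part 2, $\psi$ varies by at most $C$ on any interval of length $5k$.

It remains to bound $\mathsf E_1[\psi(x-\delta+S_h)-\psi(x+S_h)]$. The event $|S_h-hI|>k$ contributes at most $C/k$, by Chebyshev's inequality. On its complement, both arguments lie in one fixed interval of length $5k$. Integrating (4) against the variation of $\psi$ on that interval bounds this contribution by $C(1+\delta)/\sqrt k\le Ck^{-1/3}$. ∎

### C. Analysis of the Ladder-CUSUM Algorithm

**Theorem 1.** For every menu of replicated experiments satisfying the assumptions of Section II:

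1. $\mathrm{ARLFA}(\Psi_{\rm L})\ge\gamma$.
2. $\mathrm{COST}(\Psi_{\rm L})\le\beta$.
3. $\mathrm{WADD}(\Psi_{\rm L})\le c_1/\beta+U+C$.

*Proof.* **1)** An alarm requires the log-likelihood ratio of a test to reach $A$. Under $\mathsf P_\infty$, each cycle therefore ends in an alarm with probability at most $1/\gamma$.

**2)** We show that a test has mean cost at most $c_1+C_0$ under $\mathsf P_\infty$. Its first slot costs $c_1$.

A later slot that repeats the previous size $k$ starts after some number $t\ge k$ of readings with $S_t>0$. By (2), such slots cost at most $\sum_t t^pq^t$ in mean.

Now consider an upgrade from $k=k_i$, and put $\theta_k=3\log k+\log c_{i+1}$. The next slot costs at most

$$k^{-3}e^{\hat D}\le k^{-3}\sum_{t\text{ in the current slot}}e^{S_t}\mathbf 1\{S_t\ge\theta_k\}.$$

Whether reading $t$ is taken, and the size of its slot, are determined by the earlier readings. The factor $e^{S_t}$ therefore changes $\mathsf P_\infty$ to $\mathsf P_1$ in each term. For each $k$, at most one slot of size $k$ in a test contains a reading with $S_t\ge\theta_k$, since the test then ends or upgrades. So the slots that follow upgrades cost at most $\sum_k k^{-3}\cdot k<2$ in mean.

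In either model a cycle thus has mean cost at most $\beta R$ and length at least $R$. Wald's identity over cycles gives the claim.

**3)** Condition on any history before the change. During a test let $\Phi=u(D-3\log k,k)$. During a rest with $r$ slots left, let $\Phi=r+u(-3\log k_1,k_1)$. After the alarm let $\Phi=0$. Every test slot starts with $D\ge0$, so parts 1 and 2 of Lemma 1 give

$$0\le\Phi\le R+U+C.$$

Every test slot also starts with $D-3\log k<A$ and $\kappa(D-3\log k)\le k$. By the equality in part 3 of Lemma 1, $\Phi$ falls by one per slot in conditional mean, apart from jumps caused by upgrades and abandonment. We bound the mean total of these jumps in one test.

*Upgrades.* An upgrade to $k'$ raises the fee by at most $3\log k'$. By part 4 of Lemma 1, it raises $\Phi$ by at most $Ck'^{-1/3}$.

Suppose a slot of size $k\in[2^j,2^{j+1})$ increases $D$ by at least $3\log k+p\log(2k)$. Then every menu size below $2^{j+1}$ becomes available, so at most one more upgrade of this test lands in that range. By (2), such an increase has probability at least $1/2$ once $j$ exceeds a constant. The mean number of upgrades into each dyadic range is therefore bounded. Their jumps total at most $C\sum_j2^{-j/3}$ in mean.

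*Abandonment.* Let $k''=k\vee\kappa(\hat D-3\log k)$. The ideal continuation has value at least $u(0,k'')$, and it is replaced by a value of at most $R+U+C$. Part 2 of Lemma 1, with $\delta=\log c(k'')$, gives

$$U\le u(0,k'')+C(1+\log c(k'')).$$

So the jump is at most $R+C(1+\log c(k''))$.

Count readings from the later of the change and the start of the test, and suppose abandonment occurs after $t$ of them. Then $S_t\le0$, $k\le t$, and $R\le Ct^p$. Also

$$\log c(k'')\le\max\{\log c(k),\hat D\}\le p\log t+\sum_{s\le t}\ell_s^-,$$

where $\ell_s^-$ is the negative part of the log-likelihood ratio of reading $s$. By (2) and the Cauchy–Schwarz inequality, the mean jump is at most $C\sum_t(t^p+t)q^{t/2}\le C$.

A fresh test is abandoned with probability at most $\mathsf P_1(S_t\le0\text{ for some }t\ge1)<1$. The mean number of tests is therefore bounded. Optional stopping bounds the conditional mean delay by $R+U+C$, and $R\le c_1/\beta+C$. ∎

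### D. Optimality of the Ladder-CUSUM Algorithm

The next lemma converts any feasible policy into a single run on post-change data.

**Lemma 2.** Consider arbitrary experiments and a policy feasible for (1), with delay $W<\infty$. There is a randomized policy, run on post-change data for $\tau'\ge0$ slots, and a number $\rho\ge(1/\gamma+\beta/c_1)^{-1}$, such that

$$\mathsf E[\tau']\le W,\qquad \mathsf E\sum_{n<\tau'}e^{-x_n}=\rho,\qquad \mathsf E\sum_{n<\tau'}c^{(n+1)}e^{-x_n}\le\beta\rho,\qquad \mathsf E[\gamma e^{-x_{\tau'}}]\le\rho.\tag{5}$$

Here $x_0=0$ and $x_n=(x_{n-1}+\lambda_n)^+$, where $\lambda_n$ is the log-likelihood ratio of slot $n$ of the run.

*Proof.* For the original policy, let $\Lambda_n$ be the likelihood ratio of slot $n$. Put $V_0=w_0=1$ and

$$V_n=\max\{V_{n-1}\Lambda_n,1\},\qquad w_n=(1-V_{n-1}\Lambda_n)^+.$$

Then $V_n=\sum_{s\le n}w_s\Lambda_{s+1}\cdots\Lambda_n$. Let $\Gamma=\mathsf E_\infty\sum_{s\le\tau}w_s$ and $\rho=\mathsf E_\infty[\tau]/\Gamma$. Since $w_n\le1$, and $w_n=0$ in idle slots, we have $\Gamma\le1+\beta\mathsf E_\infty[\tau]/c_1$. This gives the bound on $\rho$.

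Draw a time $s$ and a history through $s$ from the probability measure $w_s\mathbf 1\{s\le\tau\}\,d\mathsf P_\infty/\Gamma$. Continue the policy from there on post-change data, and put $\tau'=\tau-s$. The definition of WADD gives $\mathsf E[\tau']\le W$. Since $w_s>0$ implies $V_s=1$, we have $x_n=\log V_{s+n}$.

Let $\phi_n\ge0$ vanish on $\{\tau<n\}$ and be determined before the data of slot $n+1$ are seen. A change of measure gives

$$\mathsf E[\mathbf 1\{s\le n\}\phi_n/V_n]=\mathsf E_\infty[\phi_n]/\Gamma.$$

Sum over $n$, taking for $\phi_n$ in turn $\mathbf 1\{\tau>n\}$, $c^{(n+1)}\mathbf 1\{\tau>n\}$ and $\gamma\mathbf 1\{\tau=n\}$. This proves (5). ∎

From now on, $N$ and $N_0$ denote the numbers of non-idle and idle slots in this run, and $z=\rho-c_1/\beta$. If $c_1\le\sqrt\gamma$, then

$$z\ge-\beta^{-2},\qquad \log(1+\rho)\le\log(1+c_1/\beta)+\log(1+z^+).\tag{6}$$

**Theorem 2.** For every menu of replicated experiments with $c_1\le\sqrt\gamma$, with or without idling,

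$$W^*\ge c_1/\beta+U-C.$$

*Proof.* Concatenate the readings of the run in Lemma 2 into the walk $S$. At a slot boundary after $t$ readings, $S_t^+\le x_n\le S_t+G$. The non-idle slots therefore contribute at most $\sum_t\mathsf E_1[e^{-S_t/2}]=1/(1-q)$ to $\rho$. Hence

$$\mathsf E[N_0]\ge\rho-1/(1-q).\tag{7}$$

To bound $N$, add to the walk a subsidy $v$, initially zero. Before a slot of cost $c>0$, raise $v$ by the least nonnegative multiple of $k_1$ that makes $S_t+v\ge\log c$. When the run stops, raise it in the same way to make $S_t+v\ge A$. The final subsidy satisfies

$$v\le k_1+G+\log\Big(1+\gamma e^{-x_{\tau'}}+\sum_{n<\tau'}c^{(n+1)}e^{-x_n}\Big).$$

By (5) and Jensen's inequality, $\mathsf E[v]\le k_1+\log(1+\rho)+C$.

Let $k$ be the value of $\kappa$ at the running maximum of the subsidized walk. Let $\Phi=u(S_t+v,k)$ until that maximum reaches $A$, and $\Phi=0$ afterwards. Then $\Phi$ starts at $U$, ends at $0$, and is bounded by the integrable variable $C(1+A+G)$.

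By part 3 of Lemma 1, a non-idle slot lowers $\Phi$ by at most one in conditional mean. By part 2, a raise of $\delta\ge k_1$ lowers it by at most $C\delta/k_1$. Thus $U\le\mathsf E[N]+C\mathsf E[v]/k_1$. Together with (7), this gives

$$W\ge U+\rho-C\big(1+\log(1+\rho)/k_1\big).$$

Since $c_1\le k_1^p$, we have $\log(1+c_1/\beta)\le Ck_1$. By (6), the right side is at least $U+c_1/\beta+z^+-C\log(1+z^+)-C$. The terms in $z^+$ together are bounded below. ∎

**Corollary 1.** Under the conditions of Theorems 1 and 2, both $W^*$ and $\mathrm{WADD}(\Psi_{\rm L})$ equal $c_1/\beta+U+O(1)$, uniformly in the menu, $m$ and $\gamma$.

## IV. QCD with Menu Design

We now take $c(k)=k$ and optimize over the menu. In this section idling is forbidden and $\beta>1$. Let $W_m$ be the infimum of $W^*$ over menus of at most $m$ sizes with $k_1<\beta$. This restriction only excludes the case $k_1=\beta$, in which no other experiment can ever be used. Put $b=\lceil\beta\rceil-1$ and $m^*=\min\{m,\log^*\gamma\}$.

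**Theorem 3.** Uniformly in $m\ge1$ and $\gamma\ge e$,

$$W_m=\frac{L_m}{bI}+m^*+O(1).$$

We first construct a menu and then bound what any menu can achieve. Both steps use the spacing

$$L_r-L_{r+1}\ge1\qquad(r<\log^*\gamma).\tag{8}$$

### A. The Tower Menu

**Lemma 3.** For every $k_1\ge1$ there is a menu of at most $m^*$ sizes, with smallest size $k_1$ and all other sizes $O(\log\gamma)$, such that

$$U\le m^*+L_m/(k_1I)+C.$$

*Proof.* Write $j=m^*$. Fix $\theta\ge1$ with $1+\log(2\theta)\le\theta\log(1/q)$. Set $b_1=k_1$ and $b_i=\lceil\theta L_{j-i+1}\rceil$ for $2\le i\le j$. The menu consists of $k_1$ and those $b_i$ that exceed it.

Put $a_i=\log b_{i+1}$ for $i<j$, and $a_j=A$. Then $a_i\le L_{j-i+1}+\log(2\theta)$. For $i\ge2$ we have $L_{j-i+1}>1$, and so $a_i\le b_i\log(1/q)$.

Assign a step of the ideal ladder starting at $t_n$ to the least $i$ with $M_{t_n}<a_i$. Steps assigned to $i$ start before $T(a_i)$ and have size at least $b_i$. So there are at most $\lceil T(a_i)/b_i\rceil$ of them.

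For $i=1$, this has mean at most $L_m/(k_1I)+C$, by (3) and $L_j\le L_m+1$. For $i\ge2$, (2) bounds the mean by

$$1+\sum_{n\ge1}e^{a_i/2}q^{nb_i}\le1+Cq^{b_i/2}.$$

By (8), the integers $b_2,\dots,b_j$ are distinct, so the errors have a bounded sum. ∎

### B. Optimality of the Tower Menu

The next lemma does not require replicated experiments.

**Lemma 4.** Consider at most $m$ arbitrary experiments with $D(f_1^i\|f_0^i)\le Ic_i$, and the run of Lemma 2. There are random variables $J\in\{1,\dots,m\}$, $n_1\ge0$, $H\ge1$ and $d\ge0$ such that:

1. $N\ge n_1+J+H-2$.
2. $\mathsf E[d]\le4\mathsf E[\log H]+2\log(1+\rho)+C$.
3. $Ic_1\mathsf E[n_1]\ge\mathsf E[L_J]-\mathsf E[d]-1$.
4. $\tau'\ge\sum_{n<\tau'}e^{-x_n}+\min\{J,\log^*\gamma\}-d-4$.

Consequently, if $c_1\ge\min\{1,2\beta\}$, then

$$\mathsf E[N]\ge\mathsf E\Big[J+\frac{L_J}{Ic_1}\Big]-C\Big(1+\frac{\log(1+\rho)}{c_1}\Big).\tag{9}$$

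Here $C$ depends only on $I$ and $\beta$.

*Proof.* **1)** Divide the non-idle slots into stages. Stage 1, possibly empty, uses only experiment 1. A new stage begins whenever the chosen index exceeds $1$ and all indices used before. Let $J$ be the number of stages, $n_i$ their lengths, and $H=\max\{1,n_2,\dots,n_J\}$. Part 1 is immediate.

**2)** Let $y_i$ be the value of $x$ at the end of stage $i$. Let $\lambda_{i,l}$ be the log-likelihood ratio of the $l$th slot of that stage. Define

$$\Xi=\gamma e^{-y_J}+\sum_{i=2}^Je^{-y_{i-1}}\sum_{l=1}^{n_i}\frac{\lambda_{i,l}^+}{l^2},\qquad g=\log(1+H^2\Xi),\qquad d=2g+2.$$

The first slot of a stage is its costliest. If it costs $c$, each $\lambda_{i,l}^+$ in that stage has conditional mean at most $Ic+1$, because the negative part has mean at most $1$. Therefore (5) gives $\mathsf E[\Xi]\le\rho+2(I\beta+1)\rho$. Jensen's inequality yields part 2.

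**3)** The definition of $\Xi$ gives $y_J\ge A-g$. For $i\ge2$ it gives

$$y_i\le y_{i-1}+H^2\Xi e^{y_{i-1}}\le e^{y_{i-1}+g}.$$

If $L_r\le y_i+d$ with $i\ge2$, then

$$L_{r+1}\le\log^+y_i+\log(1+d)\le y_{i-1}+g+\log(2g+3)\le y_{i-1}+d.$$

By induction,

$$y_{J-r+1}\ge L_r-d\qquad(1\le r\le J).\tag{10}$$

Wald's identity and $\mathsf E[G]\le1$ give $\mathsf E[y_1]\le Ic_1\mathsf E[n_1]+1$. Now take $r=J$ in (10).

**4)** Call $r\in\{2,\dots,J\}$ *high* if $L_r\ge d+1$. By (8), at least $\min\{J,\log^*\gamma\}-d-3$ values are high. For each high $r$, (10) shows that stage $J-r+2$ opens at a level of at least $L_r-d$. These lower bounds are at least $1$ and are spaced at least $1$ apart. The corresponding opening slots therefore contribute less than $1$ in total to $\sum_{n<\tau'}e^{-x_n}$. Every other slot contributes at most $1$. This proves part 4.

Finally, (9) follows from parts 1–3, because $H-C\log H$ is bounded below. ∎

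We need one elementary inequality. Let $F(L)=\alpha L$ or $F(L)=\alpha\sqrt L$, with $\alpha>0$ fixed. Then

$$\min\{j,\log^*\gamma\}+F(L_j)\ge m^*+F(L_m)-C\qquad(j\le m),\tag{11}$$

where $C$ depends on $\alpha$. Indeed, $F(L)-F(\log L)\ge1$ for large $L$. By (8), the left side can therefore increase at only boundedly many values of $j$, each time by at most $1$.

*Proof of Theorem 3.* For the upper bound, use Lemma 3 with $k_1=b$, and Theorem 1. For the lower bound, $N_0=0$, so (7) gives $\rho\le1/(1-q)$. Since $1\le c_1\le b$, (9) gives $W\ge\mathsf E[J+L_J/(bI)]-C$. Now apply (11). ∎

**Remark 2.** For fixed $m\ge2$ and $\ell$ unbounded below, no tuning of $m$E-CUSUM with threshold $A$ attains this rate. Let $W$ be its delay and let $N_1,\dots,N_{m-1}$ be its truncation limits in the notation of [1], taken as zero at unreachable levels. A large undershoot forces a limit to be exhausted, so $N_i\le W$. A sojourn below zero lasts at most $\prod_i(1+\lceil N_i\rceil)-1$ slots, so $\mathrm{POR}_m\ge(W+2)^{1-m}$. The budget then forces $k_m\le\beta(W+2)^{m-1}$. Wald's identity gives $Wk_mI\ge A-1$. Hence

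$$W\ge\Big(\frac{\log\gamma-1}{\beta I}\Big)^{1/m}-2.$$

Nested truncation thus gives at best an $m$th root of $\log\gamma$.

## V. QCD with Menu Design and Data Efficiency

We now allow idling and any $\beta>0$. Let $W_m^{\rm DE}$ be the infimum of $W^*$ over menus of at most $m$ sizes, with $c(k)=k$.

**Theorem 4.**

1. Uniformly in $m\ge1$ and $\gamma\ge e$,
$$W_m^{\rm DE}=2\sqrt{\frac{L_m}{\beta I}}+m^*+O(1).$$
2. For any collection of at most $m$ experiments, replicated or not, with $D(f_1^i\|f_0^i)\le Ic_i$,
$$W^*\ge2\sqrt{\frac{L_m}{\beta I}}+m^*-C,$$
where $C$ depends only on $I$ and $\beta$.

*Proof.* For the upper bound in part 1, apply Theorem 1 and Lemma 3 with $k_1=\max\{1,\lceil\sqrt{\beta L_m/I}\rceil\}$. The lower bound is a case of part 2, which we prove in three cases.

*Case $c_1>\sqrt\gamma$.* By (5), $W\ge\rho\ge\sqrt\gamma/(1+\beta)$. This exceeds the claimed bound for a suitable $C$.

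*Case $2\beta\le c_1\le\sqrt\gamma$.* By (5), the non-idle slots contribute at most $\beta\rho/c_1$ to $\rho$. With (6), this gives

$$\mathsf E[N_0]\ge\rho(1-\beta/c_1)\ge c_1/\beta+z^+/2-C.$$

Add (9), and use (6) to absorb the logarithmic term into $z^+/2+C$. We obtain

$$W\ge\mathsf E\Big[J+\frac{c_1}{\beta}+\frac{L_J}{Ic_1}\Big]-C\ge\mathsf E\Big[J+2\sqrt{\frac{L_J}{\beta I}}\Big]-C.$$

Now apply (11).

*Case $c_1<2\beta$.* Average parts 1 and 4 of Lemma 4, using $\tau'\ge N$. Part 3 of that lemma and (5) then give

$$W\ge\mathsf E\Big[\min\{J,\log^*\gamma\}+\frac{L_J}{4\beta I}\Big]+\frac{\mathsf E[H]+\rho}{2}-C(1+\mathsf E[d]).$$

By part 2 of Lemma 4, the last two terms together are bounded below. Use $y^2/4\ge2y-4$ with $y=\sqrt{L_J/(\beta I)}$, and apply (11). ∎

**Corollary 2.** Let $c(k)=k$, and assume that idling is allowed or that $\beta>1$.

1. The infimum of $W^*$ over all finite menus is $\log^*\gamma+O(1)$. It is attained within a constant by at most $\log^*\gamma$ experiments, each of size $O(\log\gamma)$.
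2. For an array of $K$ identical sensors of which any subset may be activated, uniformly in $K$ and $\gamma$,
$$W^*=\frac{\log\gamma}{KI}+\log^*\min\{K,\gamma\}+O(1).$$

*Proof.* **1)** Take $m\ge\log^*\gamma$. Theorem 4 gives the lower bound in both models. Lemma 3 with $k_1=1$ and Theorem 1 give the upper bound.

**2)** The menu is $\{1,\dots,K\}$, so $W^*=U+O(1)$ by Corollary 1. Put $a=\log\min\{K,\gamma\}$, and let $N_a$ be the number of steps that the ideal ladder takes to reach level $a$.

We claim that $\mathsf E_1[N_a]=\log^*(e^a)+O(1)$. If $a<1$, this follows from (3). Otherwise, the lower bound follows from Theorem 1 and part 1, with $e^a$ in place of $\gamma$. For the upper bound, compare with the tower menu for $e^a$ with $k_1=1$. Below level $a$ that menu uses only sizes up to $K$, so the ladder of the full menu stays ahead of it.

If $a=A$, no steps remain. Otherwise all remaining steps have size $K$. In both cases their number lies between $(T(A)-T(a))/K-1$ and $T(A)/K+1$. By (3) and $a\le\log K$, its mean is $A/(KI)+O(1)$. ∎

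## VI. Conclusion

We treated the menu of experiments as a design variable under a fixed average pre-change cost. For replicated experiments under the conditions of Corollary 1, the Ladder-CUSUM algorithm is optimal within a constant that does not depend on the menu. With linear costs, each added experiment replaces $L_m$ by its logarithm, and the option to idle takes a square root. These gains end at $\log^*\gamma$, a limit that holds for every kind of experiment whose information is at most proportional to its cost.

We have not optimized the additive constants, which matter at practical values of $\gamma$. We also do not know whether one explicit rule is uniformly optimal over menus of unrelated experiments.

## References

[1] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, pp. 100–115, 1954.

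[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[5] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, pp. 6917–6931, 2013.

[6] X. Ren, K. H. Johansson, and L. Shi, "Quickest change detection with observation scheduling," *IEEE Trans. Autom. Control*, vol. 62, pp. 2635–2647, 2017.

[7] X. Ren, K. H. Johansson, D. Shi, and L. Shi, "Quickest change detection in adaptive censoring sensor networks," arXiv:1503.04999, 2015.

[8] P. V. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055, 2026.

[9] K. Premkumar and A. Kumar, "Optimal sleep-wake scheduling for quickest intrusion detection using wireless sensor networks," in *Proc. IEEE INFOCOM*, 2008.

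[10] Y. Cao, "The first-order value of free covariates in budgeted risk monitoring," arXiv:2611.00576, 2026.

[11] D. Assaf and Y. Ritov, "Dynamic sampling procedures for detecting a change in the drift of Brownian motion: A non-Bayesian model," *Ann. Statist.*, vol. 17, pp. 793–800, 1989.

[12] R. G. Gallager and B. Nakiboğlu, "Variations on a theme by Schalkwijk and Kailath," *IEEE Trans. Inf. Theory*, vol. 56, pp. 6–17, 2010.

[13] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, "Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons," in *Proc. COLT*, 2017.

[14] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, pp. 520–527, 1970.

[15] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, pp. 94–97, 1961.
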